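# RANDOM MASKS MATCH THE BEST BRANCH-AND-BOUND TREE FOR SPARSE LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The classical exact method for choosing $k$ of $p$ features bounds a search node by refitting the model on all features not yet excluded. Its cost depends on the branching rule, and strong branching can lose a factor of order $p^k$. We show that no branching rule is needed. A best-first search through random nested feature masks, drawn without looking at the data, nearly matches the smallest such tree on every data set. If that tree has $T$ leaves, one version of the search returns a certified optimum after $O(2^kT\log p)$ expected refits. A second version, which allows a small failure probability, needs $O(Tk^2\log^2p)$ refits. Both results hold for every monotone selection criterion. In contrast, unless FPT = W[1], no algorithm can build a branch-and-bound tree for ridge-logistic data in time polynomial in $T$ and the input length. On Gaussian designs with fixed $k$ and with $p$ a large multiple of the sample size, every tree has $\Omega(p^k)$ leaves, while mask search needs $O(\log p)$ refits.

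## 1 INTRODUCTION

A classifier that uses few of the available measurements is cheap to run and easy to audit, but finding the best one is a combinatorial problem. Given a design $\boldsymbol X\in\mathbb R^{n\times p}$, labels $\boldsymbol y\in\{0,1\}^n$, a ridge parameter $\lambda>0$ and a budget $1\le k<p$, the goal is to compute

$$\mathrm{OPT}=\min_{\|\boldsymbol\theta\|_0\le k}f_n(\boldsymbol\theta),\qquad f_n(\boldsymbol\theta)=\frac1n\sum_{i=1}^n\log\Big(1+e^{(1-2y_i)\boldsymbol x_i^\top\boldsymbol\theta}\Big)+\frac\lambda2\|\boldsymbol\theta\|_2^2. \tag{1}$$

A *mask* is a set $D\subseteq[p]$, and a *masked fit* computes

$$\phi(D)=\min\{f_n(\boldsymbol\theta):\operatorname{supp}(\boldsymbol\theta)\subseteq D\}. \tag{2}$$

Removing features cannot lower $\phi$, so one fit gives a lower bound for every support inside $D$. Exact subset selection has used this fact since the 1960s. Anonymous (2027) recently showed that a GPU can evaluate large batches of masked logistic fits, and spent that capacity on comparing candidate branching variables.

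This raises the question of how the fits should be spent. The natural benchmark is the smallest branch-and-bound tree for the given data, which is what a perfect branching rule would build. We show that a search with no branching decisions nearly meets this benchmark on every instance, even though the tree itself is intractable to find.

### 1.1 Related work

**Exact subset selection.** Branch-and-bound with the bound (2) goes back to Beale et al. (1967) and the leaps-and-bounds algorithm of Furnival & Wilson (1974). Narendra & Fukunaga (1977) formulated it for any monotone criterion. Later work developed better variable orderings and evaluated them empirically (Somol et al., 2004; Gatu & Kontoghiorghes, 2006). Another line strengthens the node bound through perspective relaxations (Hazimeh et al., 2022; Liu et al., 2025; Liu & Lodi, 2026). We keep the bound and change the search.

**Choosing branching variables.** For integer programs, strong branching can build trees exponentially larger than necessary (Dey et al., 2024). Cheng & Basu (2026) study related obstacles for learned rules. The best general guarantee we know against the smallest tree comes from the recursion of Ehrenfeucht & Haussler (1989) and Beame & Pitassi (1996), which takes time $p^{O(\log T)}$. Finding small trees in polynomial time is conditionally hard for resolution (Alekhnovich & Razborov, 2008) and for integer programming (Gläser & Pfetsch, 2024). Our hardness proof follows the strategy of Alekhnovich and Razborov, turning a parameterized approximation gap into a gap in tree size. Our algorithms have cost linear in $T$, which is possible because they do not build such a tree.

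**Random subsets and splitting.** Repeated random shrinking of a feature set has been used as a heuristic (Eppstein et al., 2007). It has guarantees when an oracle reports exactly whether a set contains a solution (Björklund et al., 2014; Meeks, 2019). A masked fit is weaker than such an oracle, since a mask can fit well without containing any good $k$-set. Our first hierarchy is a nested version of covering designs from finite geometries (Gordon et al., 1995). Our second uses the critical branching process of Karger & Stein (1996); see also Aldous & Vazirani (1994). The new step is to show that a small tree limits the number of misleading masks at every scale.

### 1.2 Contributions and scope

Theorems 3 and 4 bound the cost of mask search by the size of the smallest tree, with no assumption on the data. Theorem 6 shows that no efficient branching rule has a comparable guarantee, and Theorem 7 shows that mask search can be far cheaper than every tree.

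The general guarantee concerns trees whose nonterminal bounds depend only on the excluded features. Perspective bounds also use the included features, and we compare with them only on Gaussian designs. Cost is measured in masked fits, and no experiments are reported. Longer proofs are in the appendices.

**Notation.** We write $[p]=\{1,\dots,p\}$ and $\sigma(z)=(1+e^{-z})^{-1}$. A *$q$-random mask* contains each feature independently with probability $q$. Logarithms without a subscript are natural.

## 2 BRANCH-AND-BOUND TREES AND OPEN MASKS

### 2.1 The smallest tree

In Sections 2 and 3, $\phi$ may be any real function on subsets of $[p]$ that is *monotone*: $D\subseteq D'$ implies $\phi(D)\ge\phi(D')$. Put $\mathrm{OPT}=\min_{|S|\le k}\phi(S)$. By monotonicity, a set of exactly $k$ features attains this value.

A node is a pair $(F^+,F^-)$ of included and excluded features, and the root is $(\varnothing,\varnothing)$. A node is *terminal* if $|F^+|=k$ or $p-|F^-|\le k$. A nonterminal node may be branched on a free feature $j$, giving $(F^+\cup\{j\},F^-)$ and $(F^+,F^-\cup\{j\})$.

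An *$\ell$-tree* is a tree of this kind in which every nonterminal leaf satisfies $\phi([p]\setminus F^-)\ge\ell$. Define

$$T(\ell)=\text{the least number of leaves of an }\ell\text{-tree},\qquad T^\star=\min_{\ell>\mathrm{OPT}}T(\ell). \tag{3}$$

Any run of masked branch-and-bound that proves the lower bound $\ell$ has built an $\ell$-tree, whatever its branching rule, node order or incumbent. The benchmark $T(\ell)$ charges nothing for finding the tree. It is finite even for $\ell=\infty$, by complete enumeration. Also, $T^\star=T(\mathrm{OPT})$ unless some mask with more than $k$ features has value exactly $\mathrm{OPT}$.

### 2.2 A small tree makes open masks rare

Call a mask *$\ell$-open* if $|D|>k$ and $\phi(D)<\ell$. These are the masks that a search for the bound $\ell$ has to subdivide.

**Lemma 1 (Open masks).** *There is a family $\mathcal W$ of at most $T(\ell)$ sets of size $k$ such that every $\ell$-open mask contains a member of $\mathcal W$. Consequently, a $q$-random mask $D$ satisfies*

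$$\mathbb P\{D\text{ is }\ell\text{-open}\}\le T(\ell)\,q^k\min\{1,pq\}. \tag{4}$$

*Proof.* Take a smallest $\ell$-tree, and let $\mathcal W$ consist of the sets $F^+$ at its leaves with $|F^+|=k$. Given an $\ell$-open mask $D$, walk down from the root, including each branching feature exactly when it lies in $D$. The walk ends at a leaf with $F^+\subseteq D\subseteq[p]\setminus F^-$.

This leaf is terminal, because $\phi([p]\setminus F^-)\le\phi(D)<\ell$. Since $p-|F^-|\ge|D|>k$, it has $|F^+|=k$. Thus $D$ contains a member of $\mathcal W$ and at least one further feature. A union bound gives (4). ∎

The family $\mathcal W$ appears only in the analysis. Its members need not be good supports, and the algorithms never identify them.

## 3 SEARCH WITHOUT A BRANCHING RULE

### 3.1 Mask hierarchies

A *hierarchy* is a rooted forest whose nodes carry masks. Each root carries $[p]$, and each child carries a subset of its parent's mask. The hierarchy *reaches* a $k$-set $S$ if some node carries exactly $S$.

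> **Algorithm 1** Best-first mask search
>
> **Require:** a hierarchy and a routine for masked fits.
>
> 1. Place the roots in a queue, with key $\phi([p])$.
> 2. While the queue is nonempty:
>    - Remove a node of smallest key. Let $D$ be its mask, and set $LB\leftarrow\phi(D)$.
>    - If $|D|\le k$, return $D$.
>    - Otherwise *expand* the node: fit its children in one batch and insert them, keyed by their values.

Let $N(\ell)$ be the number of fits made until $LB\ge\ell$ or the algorithm stops.

**Lemma 2 (Validity and cost).** *$N(\ell)$ is at most one plus the total number of children of $\ell$-open nodes. Suppose that the hierarchy reaches an optimal $k$-set and has finitely many nodes with more than $k$ features. Then $LB\le\mathrm{OPT}$ throughout, the returned mask is optimal, and the total number of fits equals $N(\ell)$ for every $\ell>\mathrm{OPT}$.*

*Proof.* A node expanded while $LB<\ell$ is $\ell$-open, which gives the first claim. Now take a path from a root to an optimal $k$-set $S$. Until the algorithm returns, every iteration starts with a node of this path in the queue. Its mask contains $S$, so its key is at most $\phi(S)=\mathrm{OPT}$. Hence $LB\le\mathrm{OPT}$ at every iteration. Only finitely many expansions are possible, so the algorithm returns a feasible mask of value at most $\mathrm{OPT}$. ∎

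Covering all $k$-sets by masks of density $q$ takes about $q^{-k}$ masks. By (4), each is open with probability at most $T(\ell)q^k$. The powers of $q$ cancel, leaving about $T(\ell)$ open masks at each density. It remains to nest these covers without losing a factor at every level.

### 3.2 An exact search from linear hashing

Give each feature $j$ an independent infinite string of fair bits, and let $h_t(j)\in\mathbb F_2^t$ be its first $t$ bits. The *hashed hierarchy* has one node for each $t\ge0$ and each linear subspace $U\subseteq\mathbb F_2^t$ of dimension at most $k$. Its mask is

$$D(t,U)=\{j\in[p]:h_t(j)\in U\}. \tag{5}$$

The parent of a node is obtained by deleting the last coordinate from every vector of $U$. The children of $(t,U)$ are therefore the graphs of the $2^{\dim U}$ linear functionals on $U$, together with $U\times\mathbb F_2$ when $\dim U<k$. Each node has at most $2^k$ children, and they can be generated when needed.

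**Theorem 3 (Matching the best tree with a certificate).** *For every monotone $\phi$, Algorithm 1 on the hashed hierarchy terminates almost surely, reports only valid lower bounds, and returns an optimal support. For every $\ell$,*

$$\mathbb E\,N(\ell)\le 9\cdot2^k\,T(\ell)\log_2(4p). \tag{6}$$

*In particular, a complete solve takes at most $9\cdot2^kT^\star\log_2(4p)$ fits in expectation.*

No support can be lost, because the hashes of $k$ features always span a subspace of dimension at most $k$. Randomness affects only the running time. The search does not know $\ell$ or $T(\ell)$, so (6) also governs the lower bound available when a run is stopped early. Appendix A.1 gives the proof.

### 3.3 Polynomial overhead for every budget

The factor $2^k$ comes from halving the mask in a single step. Smaller steps remove it. Put $L=\lceil k\log_2(2p)\rceil$. The *splitting forest* consists of $R$ complete binary trees of depth $L$. Each child retains each feature of its parent independently with probability $2^{-1/k}$.

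**Theorem 4 (Matching the best tree for all $k$).** *Let $\delta\in(0,1)$, and run Algorithm 1 on the splitting forest.*

*(a) Take $R=\lceil2L\log(1/\delta)\rceil$. For every monotone $\phi$, with probability at least $1-\delta$, all reported bounds are valid and the output is optimal. For every $\ell$,*

$$\mathbb E\,N(\ell)\le1+2RL\,T(\ell). \tag{7}$$

*(b) Take $R=\lceil2L\log(2p^k/\delta)\rceil$. With probability at least $1-\delta$, the following holds simultaneously for all monotone $\phi$ and all $\ell$: the reported bounds are valid, the output is optimal, and $N(\ell)\le1+6RL\,T(\ell)$.*

For fixed $\delta$, the overhead in (a) is $O(k^2\log^2p)$. Part (b) shows that there is one fixed hierarchy, depending only on $p$ and $k$, that is exact and within a factor $O(k^3\log^3p)$ of the best tree on every data set.

The masks containing a given $k$-set form a branching process with mean offspring one. It survives long enough to reach the optimal support, and it stays small for each member of $\mathcal W$. Appendix A.2 gives the proof.

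### 3.4 Inexact solves and batching

For problem (1), exact fits are unnecessary. If $\boldsymbol\vartheta$ is supported on $D$, strong convexity gives the residual certificate used by Anonymous (2027):

$$f_n(\boldsymbol\vartheta)-\frac{\|\nabla_Df_n(\boldsymbol\vartheta)\|_2^2}{2\lambda}\le\phi(D)\le f_n(\boldsymbol\vartheta).$$

Stop each fit when the two sides differ by at most $\varepsilon$, and use the left side as the key and as $LB$. The argument of Lemma 2 still gives $LB\le\mathrm{OPT}$, and a node expanded with key below $\ell$ is $(\ell+\varepsilon)$-open. Theorems 3 and 4 therefore hold with $T(\ell+\varepsilon)$ in place of $T(\ell)$ and with an $\varepsilon$-optimal output.

When a target $\ell$ is given, for example by an incumbent, all open nodes at one level can be expanded together. With probability at least $1-\delta$, the hashed search then uses at most $k+\log_2(pT(\ell)/\delta)+6$ batches (Appendix A.1). It lists every $k$-set of value below $\ell$, or proves that there is none.

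## 4 COMPARISON WITH VARIABLE BRANCHING

### 4.1 Small trees are hard to find

Two copies of each useful feature are enough to mislead strong branching, because excluding one copy hardly changes the bound.

**Proposition 5 (Strong branching).** *For all $p\ge3k$ and $\lambda>0$, there is an instance of (1) with $T^\star<2^{k+1}$ on which branching on the free feature with the largest exclusion bound needs at least $\binom{p-2k}{k}$ leaves to prove the bound $\mathrm{OPT}$.*

A better rule could handle that instance. The next theorem excludes a rule that handles every instance, even with full access to the data.

**Theorem 6 (Hardness of building a tree).** *Unless FPT = W[1], no algorithm outputs an $\mathrm{OPT}$-tree for every rational instance of (1) in time polynomial in $T^\star$ and the input length. A bounded-error randomized algorithm of this kind would give randomized fixed-parameter algorithms for W[1].*

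Appendix B proves both statements.

### 4.2 Gaussian designs

Let the observations be independent, with $\boldsymbol x\sim N(\boldsymbol0,\boldsymbol I_p)$ and $y\mid\boldsymbol x\sim\mathrm{Bernoulli}\{\sigma(\boldsymbol x^\top\boldsymbol\beta)\}$, where $\boldsymbol\beta$ has exactly $k$ nonzero entries.

The *perspective bound* at a node replaces $\|\boldsymbol\theta\|_2^2$ in $f_n$ by $\sum_j\theta_j^2/z_j$, with $0/0=0$. It minimizes over $\boldsymbol\theta$ and over $\boldsymbol z\in[0,1]^p$ such that $\sum_jz_j\le k$, $z_j=1$ on $F^+$, and $z_j=0$ on $F^-$. We also impose the big-M constraints $|\theta_j|\le\sqrt{2\log2/\lambda}\,z_j$.

**Theorem 7 (Separation on Gaussian data).** *There are constants $c,C>0$, depending only on the nonzero entries of $\boldsymbol\beta$, such that for $0<\lambda\le1$ and $p\le e^{cn}$, the following hold with probability at least $1-Ce^{-cn}$ over the data.*

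*(a) If $p\ge Cn$, then $T(\mathrm{OPT})\ge\{p/(20k)\}^k$. If also $\lambda\le c/n$, the same lower bound holds for trees pruned by the perspective bound.*

*(b) The hashed search solves (1) with at most $C\{(p/n)^k+\log p\}$ fits in expectation.*

When $p$ is a large fixed multiple of $n$, every tree has size comparable to complete enumeration, while $O(\log p)$ masks certify the optimum. In this regime a constant fraction of the noise features must be removed before any bound is useful. A tree removes them one at a time and opens an inclusion branch for each. A mask hierarchy removes them together. Appendix C gives the proof.

### 4.3 Limits of the guarantee

**Proposition 8 (Oracle lower bounds).** *Consider a randomized algorithm that accesses $\phi$ only through evaluations and, for every monotone $\phi$, returns $\mathrm{OPT}$ and an optimal support with probability at least $2/3$.*

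*(a) On some $\phi$ with $T^\star\le k+1$, it makes at least $\{k\log_2(p/k)-1\}/6$ expected evaluations.*

*(b) Let $m=\lceil(k+1)^2\log p\rceil$. On some $\phi$ for which $k+1$ masks of value $\mathrm{OPT}$ cover all $k$-sets, it makes at least $(p/m)^k/72$ expected evaluations.*

By (a) and Theorem 3, the optimal competitive ratio in this model is $\Theta(\log p)$ for fixed $k$. By (b), the benchmark cannot be widened from trees to arbitrary collections of masks. Appendix D gives the proof.

## 5 CONCLUSION

For monotone subset selection, a data-independent hierarchy of masks does nearly as well as a perfect branching rule on every instance, and it can do much better. It uses the same masked fits and residual certificates as an existing batched solver. One question left open is whether the factor $2^k$ in Theorem 3 can be made polynomial by an explicit construction. The forest in Theorem 4(b) achieves this, but we do not know how to verify its coverage efficiently.

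## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## A DETAILED SEARCH PROOFS

### A.1 The hashed hierarchy

*Proof of Theorem 3.*

**Step 1: counting nodes.** Classify a node $(t,U)$ by its dimension $i=\dim U\le k$ and its codimension $s=t-i$. The number of nodes with given $(i,s)$ is

$$\prod_{a=0}^{i-1}\frac{2^{i+s}-2^a}{2^i-2^a}\le2^{is}\prod_{a\ge1}(1-2^{-a})^{-1}<4\cdot2^{is}.$$

Summing over $i\le k$ gives, for $s\ge1$,

$$\#\{\text{nodes of codimension }s\}\le8\cdot2^{ks}. \tag{8}$$

There are exactly $k+1$ nodes of codimension zero.

**Step 2: counting open nodes.** For a fixed node of codimension $s$, the events $h_t(j)\in U$ are independent across $j$ and have probability $2^{-s}$. Its mask is therefore $2^{-s}$-random. By (4) and (8), for $s\ge1$,

$$\mathbb E\,\#\{\ell\text{-open nodes of codimension }s\}\le8\,T(\ell)\min\{1,p2^{-s}\}. \tag{9}$$

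Moreover, $\sum_{s\ge1}\min\{1,p2^{-s}\}\le\log_2p+2=\log_2(4p)$.

The root and the children of the codimension-zero nodes account for at most $1+(2^{k+1}-1)+k\le3\cdot2^k$ fits. Every other open node has at most $2^k$ children. Lemma 2 gives

$$\mathbb E\,N(\ell)\le3\cdot2^k+8\cdot2^k\,T(\ell)\log_2(4p).$$

Since $T(\ell)\ge1$ and $\log_2(4p)\ge3$, this proves (6).

**Step 3: exactness.** Taking $\ell=\infty$ in (9) shows that, almost surely, only finitely many nodes carry more than $k$ features. For a $k$-set $S$, put $U_t=\operatorname{span}\{h_t(j):j\in S\}$. Then $\dim U_t\le k$, and $U_{t+1}$ projects onto $U_t$. The nodes $(t,U_t)$ thus form an infinite path whose masks all contain $S$. One of these masks has at most $k$ features, and so equals $S$. The hierarchy reaches every $k$-set, and Lemma 2 completes the proof. ∎

**Number of batches.** By (9), the probability that some open node has codimension at least $s$ is at most $16pT(\ell)2^{-s}$. Take $s=\lceil\log_2(16pT(\ell)/\delta)\rceil$. With probability at least $1-\delta$, all open nodes have level $t\le k+s-1$. Only levels $0,\dots,k+s$ are then fitted, which gives the bound in Section 3.4. If $\phi(S)<\ell$, every larger mask on the path to $S$ is open, so $S$ is listed.

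### A.2 The splitting forest

*Proof of Theorem 4.* Regard the whole forest as drawn in advance. Fix a $k$-set $S$. A child of a mask containing $S$ also contains $S$ with probability $(2^{-1/k})^k=1/2$. The number $Z_t$ of depth-$t$ nodes containing $S$ is therefore a branching process with $Z_0=R$ and $\mathrm{Binomial}(2,1/2)$ offspring.

**Step 1: reaching $S$.** Let $a_t$ be the probability that a single tree has a depth-$t$ mask containing $S$. Then $a_0=1$ and $a_{t+1}=a_t-a_t^2/4$, so

$$\frac1{a_{t+1}}=\frac1{a_t}+\frac1{4-a_t}\le\frac1{a_t}+\frac13.$$

Hence $a_L\ge3/(L+3)\ge1/L$, using $L\ge2$.

Condition on the retention coins of the features in $S$. If the tree has a depth-$L$ mask containing $S$, choose the first one. The coins of the other features are independent of this choice, so the mask contains another feature with probability at most $p2^{-L/k}\le1/2$. Each tree thus reaches $S$ with probability at least $1/(2L)$, and

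$$\mathbb P\{S\text{ is not reached}\}\le e^{-R/(2L)}. \tag{10}$$

**Step 2: part (a).** Correctness follows from Lemma 2 and from (10) applied to one optimal $k$-set. There are $R2^t$ nodes at depth $t$, each with a $2^{-t/k}$-random mask. By (4), at most $R\,T(\ell)$ of them are open in expectation. Only depths $0,\dots,L-1$ have children, two per node. This proves (7).

**Step 3: a tail bound for $Z_t$.** The offspring generating function sends $1+x$ to $1+x+x^2/4$. Put $x_0=1/L$ and $x_{t+1}=x_t+x_t^2/4$. Then $1/x_{t+1}\ge1/x_t-1/4$, so $x_L\le4/(3L)$ and

$$\mathbb E(1+1/L)^{Z_L}=(1+x_L)^R\le e^{4R/(3L)}.$$

The process $Z_t$ is a martingale, so $(1+1/L)^{Z_t}$ is a submartingale. Doob's inequality and $(1+1/L)^L\ge2$ give

$$\mathbb P\Big\{\max_{t\le L}Z_t\ge3R\Big\}\le e^{(4/3-3\log2)R/L}\le e^{-R/(2L)}. \tag{11}$$

**Step 4: part (b).** Apply (10) and (11) to all of the at most $p^k$ sets $S$. With probability at least $1-\delta$, every $k$-set is reached and lies in at most $3R$ masks at each depth. This event does not involve $\phi$ or $\ell$. On it, the first statement of Lemma 1 allows at most $3R\,T(\ell)$ open nodes per depth. Lemma 2 gives the result. ∎

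## B LOWER BOUNDS FOR VARIABLE BRANCHING

Write $\Lambda(z)=\log(1+e^{-z})$. In this appendix all labels equal one, so a row with linear predictor $z$ has loss $\Lambda(z)$.

**Lemma 9.** *Suppose that $p-g>k$ and that no node with $|F^+|<k$ and $|F^-|\le g$ can be pruned. Then every completed tree has at least $\binom{k+g}{k}$ leaves.*

*Proof.* We show that a node with $a=k-|F^+|\ge0$ and $b=g-|F^-|\ge0$ has at least $\binom{a+b}{a}$ leaves in its subtree. This is clear if $a=0$ or $b=0$. Otherwise the node is nonterminal and cannot be pruned, so it is branched. Induction and Pascal's identity finish the proof. ∎

### B.1 Duplicated features

*Proof of Proposition 5.* Take $n=p-k$. For $i\le k$, features $2i-1$ and $2i$ both have entry $a$ in row $i$. Each remaining feature has entry $b$ in a row of its own. All other entries are zero.

The objective separates over rows. A single column with entry $z$ lowers it by

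$$G(z)=\frac{\log2}{n}-\min_\theta\Big\{\frac{\Lambda(z\theta)}n+\frac\lambda2\theta^2\Big\},$$

and two identical columns lower it by $G(\sqrt2z)$. On $[0,\infty)$, the function $G$ is continuous and increases strictly from $0$ towards $(\log2)/n$. Choose $b>0$ with $pG(b)<(\log2)/(2n)$. Then choose $a$ so large that

$$G(a)>pG(b),\qquad 0<G(\sqrt2a)-G(a)<G(b).$$

An optimal support takes one feature from each pair and gains $kG(a)$.

A mask missing a whole pair gains less than $(k-1)G(a)+pG(b)<kG(a)$, so its value exceeds $\mathrm{OPT}$. Process the pairs in order. For each pair, either include the first feature, or exclude it and include the second, or exclude both and prune. This tree has at most $2^{k+1}-1$ leaves.

Now consider a nonterminal node at which no paired feature is fixed. Its mask gains at least $kG(\sqrt2a)>kG(a)$, so it cannot be pruned. Excluding an unpaired feature raises its bound by $G(b)$, while excluding a paired feature raises it by less. The stated rule therefore branches on unpaired features as long as one is free. Every $k$-set of unpaired features becomes a leaf. ∎

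### B.2 Reduction from set cover

We use the following result of Chen & Lin (2019), proved there for dominating set, a special case of set cover. *For every constant $\gamma\ge1$, it is W[1]-hard, with parameter $d$, to distinguish set-cover instances that have a cover of size at most $d$ from those that have no cover of size at most $\gamma d$.*

*Proof of Theorem 6.* Take a set-cover instance of size $M$ on the universe $\{1,\dots,u\}$, in which every element belongs to some set. Put $g=\gamma d$, where the integer $\gamma$ is chosen below, and $k=\lceil M^{1/d}\rceil$. We may assume $M\ge\max\{3^{d+1},g^g\}$. Otherwise exhaustive search takes time bounded by a function of $d$.

**Step 1: the data.** There are three kinds of features.

- Each element $e\ge1$ has $g+1$ identical *reward* columns. Let $w_e$ be the sum of their coefficients, and put $W=\sum_{e=1}^uw_e$.
- Each set has a group of $k+1$ *guard* columns. Each of these guards every element of that set.
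- An *extra group* has one reward column, with coefficient $w_0$, and $k-1$ guards of a new element $0$.

For each guard, with coefficient $v$, and each element $e$ that it guards, create two rows with predictor $K(v-w_e)$. Let there be $2n_1$ such rows. Add $49n_1$ rows with predictor $W$ and $49n_1$ rows with predictor $W+w_0$. Thus $n=100n_1$. Set $K=10un$ and $\lambda=1/(100p)$. Since $k,g\le M$, the encoding length is at most $M^{c_0}$, with $c_0$ independent of $\gamma$.

**Step 2: values of masks.** Suppose that $f_n(\boldsymbol\theta)<1$ and some guard of $e$ has coefficient zero. Since $\Lambda(-z)\ge z$, the corresponding row forces $w_e<n/K=1/(10u)$. Two facts follow.

(i) If $D$ omits a guard of every $e\ge1$, then any $\boldsymbol\theta$ supported on $D$ with $f_n(\boldsymbol\theta)<1$ has $W<0.1$. Hence $\phi(D)\ge0.49\Lambda(0.1)>0.3$.

(ii) If $D$ also omits a member of the extra group, then such a vector has $w_0<0.1$ as well. Hence $\phi(D)\ge0.98\Lambda(0.2)>0.5$.

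Every $k$-set omits a guard of every set, so it satisfies (i). Coefficients equal to $3$ on the extra group give an objective of at most $0.51\log2+0.49\Lambda(3)+0.045<0.5$. Therefore $0.3<\mathrm{OPT}<0.5$.

**Step 3: a small cover gives a small tree.** List the extra group and the guard groups of the at most $d$ covering sets. Branch through the features of the current group until one is excluded, and then move to the next group. Each group has at least $k$ features. Every path therefore ends either at a terminal node or with one exclusion from each group. In the second case, (ii) gives a bound above $\mathrm{OPT}$. Thus

$$T^\star\le\binom{k+d+1}{d+1}\le(k+1)^{d+1}\le3^{d+1}M^2\le M^3.$$

**Step 4: without a small cover, every tree is large.** Suppose that no $g$ sets cover the universe, and let $D$ omit at most $g$ features. Some element $e\ge1$ then keeps all its guards and at least one reward column. Give coefficient $3$ to these guards and to one such column, and zero to all other features. Every guard row has a nonnegative predictor, so

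$$\phi(D)\le0.98\Lambda(3)+0.02\log2+0.045<0.3<\mathrm{OPT}.$$

By Lemma 9, every $\mathrm{OPT}$-tree has at least $\binom{k+g}{g}\ge(k/g)^g\ge M^{\gamma-1}$ leaves.

**Step 5: deciding the gap.** In the case of Step 3, the assumed algorithm stops within $M^{c_1}$ steps, for an integer $c_1$ independent of $\gamma$. Choose $\gamma=c_1+2$. In the case of Step 4, it cannot write a valid tree in that time. Running it for $M^{c_1}$ steps distinguishes the two cases, with bounded error if it is randomized. ∎

## C THE GAUSSIAN DESIGN

We use the following bound (Davidson & Szarek, 2001). For an $a\times b$ standard Gaussian matrix with $a\ge b$, the largest singular value is at most $\sqrt a+\sqrt b+t$ and the smallest is at least $\sqrt a-\sqrt b-t$. Each statement fails with probability at most $e^{-t^2/2}$.

*Proof of Theorem 7.* Constants depend only on the nonzero entries of $\boldsymbol\beta$, and we may assume that $n$ is large. Let $S^\star=\operatorname{supp}(\boldsymbol\beta)$ and $f=\mathbb Ef_n$.

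**Step 1: the population problem.** As in Appendix B.2 of Anonymous (2027), the minimizer of $f$ is $\boldsymbol\theta^\star=t_\lambda\boldsymbol\beta$. Indeed, a component orthogonal to $\boldsymbol\beta$ adds independent centered noise to the predictor, so by Jensen's inequality it can only increase $f$. With $Z=\boldsymbol x^\top\boldsymbol\beta$, the scalar $t_\lambda\in(0,1)$ is the root of the increasing function

$$t\mapsto\mathbb E[\{\sigma(tZ)-\sigma(Z)\}Z]+\lambda t\|\boldsymbol\beta\|_2^2.$$

Hence $t_\lambda\ge t_1$ for $\lambda\le1$. Put $\rho=t_1\min_{j\in S^\star}|\beta_j|$ and $r=\|\boldsymbol\beta\|_2+\rho$.

For $\|\boldsymbol\theta\|_2\le r$ and a unit vector $\boldsymbol v$, Cauchy–Schwarz gives

$$\boldsymbol v^\top\nabla^2f(\boldsymbol\theta)\boldsymbol v\ge\sigma'(3r)\,\mathbb E\big[(\boldsymbol v^\top\boldsymbol x)^2\mathbf1\{|\boldsymbol x^\top\boldsymbol\theta|\le3r\}\big]\ge\sigma'(3r)/2=:\mu.$$

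Also $f\ge H$ everywhere, where $H\in(0,\log2]$ is the conditional entropy of $y$ given $\boldsymbol x$.

**Step 2: small masks.** Put $\eta=\min\{\mu\rho^2/5,H/2\}$. For a fixed mask $D$, let $\mathcal E_D$ be the event that $|f_n-f|\le\eta$ on

$$B_D=\{\boldsymbol\theta:\operatorname{supp}(\boldsymbol\theta)\subseteq D\cup S^\star,\ \|\boldsymbol\theta-\boldsymbol\theta^\star\|_2\le\rho\}.$$

The ridge terms cancel in $f_n-f$. Each loss lies between $0$ and $\log2+|\boldsymbol x^\top\boldsymbol\theta|$, so it is sub-Gaussian with bounded norm. At a fixed point of $B_D$, the deviation therefore exceeds $\eta/2$ with probability at most $2e^{-c'n}$.

If $|D|+k\le n$, then $\|\boldsymbol X_{D\cup S^\star}\|_2\le3\sqrt n$ except with probability $e^{-n/2}$. In that case $f_n-f$ is $4$-Lipschitz on $B_D$. An $(\eta/8)$-net of $B_D$ needs at most $(1+16\rho/\eta)^{|D|+k}$ points. A union bound gives $c_1,c_2>0$ such that

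$$\mathbb P(\mathcal E_D^c)\le3e^{-c_2n}\quad\text{whenever }|D|\le m:=\lfloor c_1n\rfloor. \tag{12}$$

We may assume $m\ge2k$.

On $\mathcal E_D$, every point of $B_D$ at distance $\rho$ from $\boldsymbol\theta^\star$ satisfies

$$f_n(\boldsymbol\theta)\ge f(\boldsymbol\theta^\star)+\mu\rho^2/2-\eta>f_n(\boldsymbol\theta^\star).$$

By convexity, $f_n(\boldsymbol\theta)>f_n(\boldsymbol\theta^\star)$ also holds at all more distant points supported on $D\cup S^\star$. The minimum over that support is thus attained in $B_D$. A vector that omits a coordinate of $S^\star$ is at distance at least $\rho$. Hence, on $\mathcal E_D$,

$$\phi(D)\ge H/2,\qquad\text{and}\qquad S^\star\not\subseteq D\ \Longrightarrow\ \phi(D)>f_n(\boldsymbol\theta^\star)\ge\mathrm{OPT}. \tag{13}$$

A union bound over $k$-sets gives $\mathrm{OPT}\ge H/2$, except with probability $3p^ke^{-c_2n}$.

**Step 3: part (a).** Let $g=\lfloor p/20\rfloor$, and assume $p\ge200n$. There are at most $e^{0.2p}$ masks of size $p-g$. Apply the singular-value bound with $t=0.7\sqrt p$ to each. Except with probability $e^{-0.04p}$, every such $\boldsymbol X_D$ has $n$-th singular value at least $\sqrt p/5$.

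Choose $a>0$ with $\Lambda(a)=H/8$. On each of these masks, the minimum-norm solution of $\boldsymbol X\boldsymbol\theta=a(2\boldsymbol y-\mathbf1)$ has average loss $H/8$ and satisfies $\|\boldsymbol\theta\|_2^2\le25a^2n/p$. For $p\ge Cn$, this gives $f_n(\boldsymbol\theta)<H/2\le\mathrm{OPT}$. No node with $|F^+|<k$ and $|F^-|\le g$ can therefore be pruned. Lemma 9 gives at least $\binom{k+g}{k}\ge\{p/(20k)\}^k$ leaves.

For the perspective bound at such a node, use the same $\boldsymbol\theta$. Set $z_j=1$ on $F^+$ and $z_j=|\theta_j|/\|\boldsymbol\theta\|_1$ elsewhere. Then $\sum_jz_j\le|F^+|+1\le k$, and $|\theta_j|\le\|\boldsymbol\theta\|_1z_j$ for every $j$. When $\lambda\le c/n$, the penalty is at most

$$\tfrac\lambda2\|\boldsymbol\theta\|_1^2\le\tfrac{25}2\lambda a^2n\le H/8.$$

This also gives $\|\boldsymbol\theta\|_1\le\sqrt{2\log2/\lambda}$, so the big-M constraints hold. The node bound is at most $H/4<\mathrm{OPT}$, and Lemma 9 applies again.

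**Step 4: part (b).** Let $s_0\ge1$ be the least integer with $p2^{-s_0}\le m/12$. By (8), there are $O(1+(p/n)^k)$ nodes of codimension below $s_0$.

Consider a node of codimension $s\ge s_0$, with mask $D$, and put $q=2^{-s}$. Call the node *exceptional* if $|D|>m$, or if $k<|D|\le m$ and $\mathcal E_D$ fails.

An expanded node has $|D|>k$ and $\phi(D)\le\mathrm{OPT}$. If it is not exceptional, (13) gives $S^\star\subsetneq D$. This last event does not involve the data and has probability at most $q^k\min\{1,pq\}$. By (8), the expected number of such nodes is at most $8\log_2(4p)$.

If $|D|>m$, then $D$ contains some $k+1$ features and at least $m-k$ others. Since $m-k\ge6pq$, a Chernoff bound shows that this has probability at most $(pq)^{k+1}2^{-(m-k)}$. The masks are independent of the data, so by (12) the second exceptional case has probability at most $3(pq)^{k+1}e^{-c_2n}$. Over both data and hashes, the expected number of exceptional nodes is therefore at most

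$$\sum_{s\ge1}8\cdot2^{ks}\cdot4(p2^{-s})^{k+1}e^{-c_3n}=32p^{k+1}e^{-c_3n}$$

for some $c_3>0$. For $p\le e^{cn}$ with $c$ small, Markov's inequality shows that this expectation, conditional on the data, is at most one except with probability $Ce^{-cn}$. Each expansion costs at most $2^k$ fits, which proves (b). ∎

## D ORACLE LOWER BOUNDS

*Proof of Proposition 8.*

(a) For a $k$-set $S$, let $\phi(D)=\mathbf1\{S\not\subseteq D\}$. Branching through the members of $S$ shows that $T^\star\le k+1$. Suppose that the expected number of evaluations is at most $Q$ for each $S$. By Markov's inequality, the algorithm returns $S$ within $6Q$ evaluations with probability at least $1/2$. For fixed internal randomness, at most $2^{6Q}$ outputs are possible in that time. Averaging over a uniform $S$ gives $2^{6Q}\ge\frac12\binom pk\ge\frac12(p/k)^k$.

(b) Color the features independently and uniformly with $k+1$ colors, and draw a uniform $k$-set $S$. Define three monotone functions with values in $\{0,1\}$:

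- $\phi_0(D)=1$ exactly when $|D|\le m$;
- $\phi_1(D)=1$ exactly when $|D|\le m$ or $D$ misses a color;
- $\phi_2(D)=1$ exactly when $|D|\le m$ and $S\not\subseteq D$.

The optimum of $\phi_1$ is $1$. The $k+1$ masks that each omit one color have value $1$ and cover all $k$-sets. The optimum of $\phi_2$ is $0$.

At a fixed mask, $\phi_1$ differs from $\phi_0$ with probability at most $(k+1)e^{-m/(k+1)}\le p^{-k}$. Likewise, $\phi_2$ differs from $\phi_0$ with probability at most $(m/p)^k$.

Suppose that the expected cost on every $\phi_1$ is at most $Q$. Consider the event that the algorithm reports the value $1$ within $6Q$ evaluations. Its probability is at least $1/2$ on $\phi_1$ and at most $1/3$ on $\phi_2$. Couple both runs to the run on $\phi_0$, whose queries are independent of the coloring and of $S$. The two probabilities then differ by at most $12Q(m/p)^k$. Hence $Q\ge(p/m)^k/72$. ∎
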